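# Every Model Is Close to One That Cannot Be Owned: Zero-Knowledge Self-Correction from One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Canetti, Goldwasser and Zamir identified self-correction as the obstacle to proving ownership of a machine learning model: a thief who can self-correct a classifier can erase any watermark in it. The standard examples of self-correctable functions are easy to learn or algebraic. This suggests that every other model can be owned.

We show that self-correction needs neither property. Assuming only one-way functions, *every* polynomial-size classifier can be changed on an arbitrarily small fraction $\gamma$ of its inputs so that it becomes self-correctable, while oracle access to the new classifier reveals nothing beyond oracle access to the old one. The corrector has no key. It tolerates arbitrary corruptions of any rate $\delta\le\gamma/1024$, and it computes a canonical function within distance $O(\delta)$ of the model, up to a negligible term.

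Consequently, classes that are hard to learn and impossible to own exist if and only if hard-to-learn classes exist at all. The construction uses the code of the one-way function, and we prove that it must: a self-correctable class built from a black-box function can always be learned with polynomially many queries.

## 1 Introduction

A company that serves a model to its customers would like to recognize that model when someone else resells it. Canetti, Goldwasser and Zamir [CGZ26] formalized this goal as a *proof of ownership*. An owner perturbs her model $M$ into $M'$ and keeps a witness. A thief with oracle access to $M'$ builds a similar model $M''$, which may call $M'$ at inference time. A judge who holds the witness should accept $M''$ as stolen, and should reject models that were developed independently.

They show that this is impossible for *self-correctable* classes, in a relaxation of the sense of Blum, Luby and Rubinfeld [BLR93]. A corrector turns every function near $M$ into one canonical function $\bar M$, so nothing of the owner's perturbation survives. In the other direction, they give a scheme whose removal yields a form of self-corrector.

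The reach of this theory therefore depends on one question: *which models are self-correctable?* One source of correctors is learning, since a thief who can reconstruct $M$ has no further use for $M'$. The other familiar source is algebra, as with polynomials and group homomorphisms. It is tempting to conclude that a hard task with no algebraic structure can always be owned.

We prove that any task at all can be made self-correctable, at an arbitrarily small cost in accuracy and without becoming easier to learn.

> **Main theorem (informal).** If one-way functions exist, then every efficient classifier $f$ can be compiled into an efficient classifier $M$ on the same domain such that:
>
> 1. $M$ agrees with $f$ outside a $\gamma$ fraction of the inputs.
> 2. $M$ is self-correctable from arbitrary corruptions of any rate $\delta\le\gamma/1024$, to a canonical function about $O(\delta)$-close to $M$.
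> 3. Oracle access to $M$ can be simulated from oracle access to $f$, query for query.

The third property is the difficult one. Without it, we could write the code of $f$ redundantly into the truth table, and the corrector would simply read it. With it, the thief may remain unable to predict the model on a fresh input, yet he can launder every answer that he resells.

Hardness of learning on average already implies one-way functions, so we obtain an unconditional consequence. If any efficiently samplable class is hard to learn, then there is a class that cannot be predicted noticeably better than by guessing, and that admits no proof of ownership. This holds against all marking strategies, including correlated changes on a small constant fraction of the inputs.

Our second theorem shows in what sense the tempting conclusion is right. For models that use a cryptographic function only as a black box, self-correction *does* imply learning with polynomially many queries. Thus the main theorem does not relativize.

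### 1.1 Our techniques

The first step makes a secret program $P$ recoverable from a corrupted oracle. The corrector splits its input $x$ into four additive shares. The oracle plays four parties, each of which sees one share, and their answers together form a garbled circuit that evaluates to $P(x)$. The oracle has no memory, so a malicious user could try to reuse a garbling with other shares and extract $P$. We prevent this by deriving the garbling from pseudorandom tags of the shares. The tags bind anyone who lacks the key, yet each honest query is exactly uniform for *every* key. Hence even an owner who knows everything cannot aim her corruptions.

We store this helper function in a small region of the domain. That protects $f$, but the owner can now mark the helper. So we add a helper for the helper in a region of half the size, and continue for $\lambda$ levels. An owner with budget $\delta$ can destroy only levels of total weight $O(\delta)$, and the corrector discards those.

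Done directly, each level is polynomially slower than the one before it, and only constantly many levels are affordable. We therefore insert a second transformation between levels. It replaces a slow program with a fast one that outputs individual bits of the slow program's garbled computation. Alternating the two keeps all running times below one fixed polynomial. Every level has fresh keys, so no circular-security assumption is needed.

### 1.2 Connection to Previous Works

**Ownership and self-correction.** The ownership game, the notion of correction to a canonical function, and the attack that uses a corrector are from [CGZ26]. Goldwasser, Shafer, Vafa and Vaikuntanathan [GSVV25] use canonicalization to remove backdoors when the labels are close to Fourier-heavy functions or polynomials. Talwar [Tal26] applies self-correctors to model evaluation and asks for correctors for more concept classes. Christiano, Hilton, Lecomte and Xu [CHLX24] compare learning with a different, white-box task of detecting backdoors. The classical way to make an arbitrary function self-correctable is its low-degree extension [BF90]. The multilinear extension of a small circuit can be #P-hard to evaluate, so it does not give a model.

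**Approximate obfuscation.** The closest constructions come from this literature. Bitansky and Paneth [BP13] build functions whose secrets can be extracted from any approximating circuit. Cohen et al. [CHN+16] use related ideas to build pseudorandom functions that cannot be watermarked. Those attacks need the *code* of the marked function and learn its secret. Our thief has only an oracle, and provably learns nothing beyond values of $f$.

Bitansky and Vaikuntanathan [BV16] randomize the input of an arbitrary circuit by secure function evaluation, in order to turn approximate obfuscators into exact ones. Our first step follows the same idea. Their protocols use public-key assumptions and recover the original circuit from a helper circuit. We need only one-way functions, keep the original domain and distribution, and correct the helper as well.

**Borrowed tools.** Computing on shares with common randomness is the private simultaneous messages protocol of Feige, Kilian and Naor [FKN94]. Our tags are a form of the invoker-randomizable pseudorandom functions of Barak et al. [BGI+12]. Deriving a stateless party's coins from a binding first message is standard in resettable cryptography [CGGM00]. Secret sharing has been used against input triggers in hardware [DFS16]. The speed-up step follows Applebaum's bootstrapping [App14], and recursions of bounded size appear in [AJ15, BV15]. The black-box barrier combines heavy queries [IR89] with Nisan's sensitivity argument [Nis91].

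**Organization.** Section 2 gives definitions. Section 3 states the results and derives the consequences for ownership. Section 4 constructs the compiler, Section 5 proves the black-box barrier, and Section 6 discusses what remains open.

## 2 Ownership, Self-Correction and Learning

The security parameter $\lambda$ is even, and all statements are for sufficiently large $\lambda$. Adversaries, learners and distinguishers are non-uniform and of polynomial size, and one-way functions are secure against such adversaries. For $F,F':\{0,1\}^d\to\{0,1\}$, let $\mathrm{dist}(F,F')$ be the fraction of inputs on which they differ. A *model class* is a distribution, samplable in time $\mathrm{poly}(\lambda)$, over circuits from $\{0,1\}^{d(\lambda)}$ to $\{0,1\}$, padded to a common size.

### 2.1 Proofs of ownership

**Definition 2.1 (following [CGZ26]).** A *proof of ownership* consists of three efficient algorithms. The setup samples $p\leftarrow\mathcal G(1^\lambda)$. The marker outputs a circuit and a witness, $(M',w)\leftarrow\mathcal W(p,M)$. The judge $\mathcal T^{N}(p,w)$ queries a suspect model $N$ and accepts or rejects.

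- The scheme has *distortion* $\delta$ if, for every $M$ in the class, $\mathrm{dist}(M',M)\le\delta$ except with negligible probability.
- It is *sound* if, for every polynomial-size circuit $N$ fixed independently of $p$, no adversary given $p$ finds a $w$ that makes $\mathcal T^N(p,w)$ accept with non-negligible probability.
- A thief with oracle access to $M'$ outputs a circuit $M''$ with $M'$-gates. He *wins at distance* $\varepsilon$ if $\mathrm{dist}(M'',M')\le\varepsilon$ and $\mathcal T^{M''}(p,w)$ rejects. The scheme is *unremovable at distance* $\varepsilon$ if, for $M$ drawn from the class, every efficient thief wins with negligible probability.

Soundness protects every fixed model, whether or not it is in the class. This is also how it is used in the impossibility proof of [CGZ26].

### 2.2 Self-correctors

The next definition is the correctable canonicalization of [CGZ26], with both similarity relations measured by $\mathrm{dist}$.

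**Definition 2.2.** A randomized oracle algorithm $C$ *corrects $M$ to $\bar M$ from distance $\delta$* if, for every function $F$ with $\mathrm{dist}(F,M)\le\delta$ and every $x$,
$$\Pr[C^F(x)=\bar M(x)]\ge 2/3 .$$
A class is *$(\delta,\varepsilon)$-self-correctable* if one efficient $C$ corrects each $M$ in it, from distance $\delta$, to some $\bar M$ with $\mathrm{dist}(\bar M,M)\le\varepsilon$.

Majority voting makes the failure probability exponentially small.

### 2.3 Learning and zero knowledge

**Definition 2.3.** A *learner* makes queries of its choice to a model $M$ drawn from the class, and outputs an oracle-free circuit $h$. The class is *$\varepsilon$-hard* if every learner achieves $\mathrm{dist}(h,M)\le\varepsilon$ with only negligible probability. It is *hard to learn* if it is $1/r$-hard for some polynomial $r$. It is *unpredictable* if it is $(1/2-1/r)$-hard for every polynomial $r$.

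**Definition 2.4.** A randomized transformation $\Phi$ of circuits or programs is *zero-knowledge* if it has an efficient stateful simulator $S$ with the following properties. The simulator is given only $\lambda$ and the size parameters, and it makes at most one oracle query for each query that it answers. For every sequence $P=P_\lambda$ with polynomially bounded parameters and every distinguisher $D$,
$$\Big|\Pr_{P'\leftarrow\Phi(P)}[D^{P'}=1]-\Pr[D^{S^P}=1]\Big|\le\mathrm{negl}(\lambda).$$

Since $D$ is non-uniform, it may know $P$. It does not see the coins of $\Phi$.

## 3 Result Statements: Self-Correction vs. Learning

**Theorem 3.1.** *Assume that one-way functions exist. There are a probabilistic polynomial-time compiler $\mathsf{Ext}$ and a probabilistic polynomial-time oracle algorithm $C$ as follows. The compiler takes $1^\lambda$, a circuit $f:\{0,1\}^d\to\{0,1\}$ of size $s\le\mathrm{poly}(\lambda)$ with $16\lambda\le d\le s$, and $\gamma=2^{-g}$ for an integer $1\le g\le\lambda$. It outputs a circuit $M:\{0,1\}^d\to\{0,1\}$.*

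1. *(Similarity.) $\mathrm{dist}(M,f)\le\gamma$.*
2. *(Self-correction.) For every $\delta\le\gamma/1024$, the algorithm $C$, given only $\lambda,d,s,\gamma,\delta$, corrects $M$ from distance $\delta$ to a polynomial-size circuit $\bar M$ with*
$$\mathrm{dist}(\bar M,M)\le 2048\,\delta+2^{-\lambda}.$$
*For $\delta=\gamma/1024$, the canonical function is $f$ itself.*
3. *(Zero knowledge.) $\mathsf{Ext}$ is zero-knowledge.*

*Properties 1 and 2 hold for every outcome of the compiler's coins.*

We prove the theorem in Section 4 and make no attempt to optimize the constants. Its consequence for ownership is short enough to derive here.

**Corollary 3.2.** *Let $\mathcal F$ be a model class with $d\ge16\lambda$, and let $\mathcal M$ be obtained by applying $\mathsf{Ext}$ to a sample from $\mathcal F$.*

*(a) If $\mathcal F$ is $(\varepsilon+\gamma+1/r)$-hard for some polynomial $r$, then $\mathcal M$ is $\varepsilon$-hard.*

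*(b) For every $\delta\le\gamma/1024$, a single efficient thief wins at distance $2049\,\delta+2^{-\lambda}$, with probability $1-\mathrm{negl}(\lambda)$, against every sound proof of ownership for $\mathcal M$ with distortion $\delta$.*

*Proof.* (a) Suppose a learner reaches error $\varepsilon$ on $\mathcal M$ with probability $\alpha$. A distinguisher who knows $f$ runs the learner, estimates $\mathrm{dist}(h,f)$ to within $1/(2r)$ by sampling, and accepts if the estimate is at most $\varepsilon+\gamma+1/(2r)$. With oracle $M$ it accepts with probability at least $\alpha-\mathrm{negl}(\lambda)$, on average over $f$. By zero knowledge, the same holds with oracle $S^f$. So the learner composed with $S$ learns $\mathcal F$ to error $\varepsilon+\gamma+1/r$ with probability at least $\alpha-\mathrm{negl}(\lambda)$. Hence $\alpha$ is negligible.

(b) This is the attack of [CGZ26]. The thief outputs the majority of $O(\lambda+d)$ runs of $C^{M'}$, with randomly chosen coins hardwired. By a union bound over the inputs, this circuit computes exactly $\bar M$, except with negligible probability. The function $\bar M$ depends only on $M$ and $\delta$, and not on $p$. Apply soundness to $\bar M$ and to the adversary that runs $\mathcal W(p,M)$, choosing the worst $M$ for each $\lambda$. It shows that the judge accepts with negligible probability. Finally, $\mathrm{dist}(\bar M,M')\le\mathrm{dist}(\bar M,M)+\delta$. ∎

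In particular, if $\gamma\ge1/\mathrm{poly}(\lambda)$, then no sound scheme for $\mathcal M$ with negligible distortion is unremovable at any inverse-polynomial distance.

The linear dependence on $\delta$ in (b) is necessary for every class. An owner can split a subcube of weight between $\delta/2$ and $\delta$ into about $\lambda$ equal cells and label them with random bits of $p$. A thief within distance $\delta/8$ must keep three quarters of that subcube, whereas a fixed model matches about half of it.

**Corollary 3.3.** *The following are equivalent.*

1. *One-way functions exist.*
2. *Some model class is hard to learn.*
3. *Some unpredictable model class is $(\delta,\,2048\delta+2^{-\lambda})$-self-correctable for every $\delta\le2^{-11}$, and for each such $\delta$ has no sound proof of ownership with distortion $\delta$ that is unremovable at distance $2049\delta+2^{-\lambda}$.*

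The proof is in Section 4.6.

Our last result concerns black-box constructions. A *table-based family* is a deterministic algorithm $M_k^H(x)$ that has a key $k\in\{0,1\}^\kappa$ and reads at most $t\ge1$ entries of a table $H:\{0,1\}^b\to\{0,1\}$. A *patch* $Z$ is a list of entries with values, and $H[Z]$ is $H$ overwritten by $Z$.

**Theorem 3.4.** *Let $C$ be an algorithm that makes at most $q$ queries in total to a corrupted model and to $H$. Suppose that for every $k$ and $H$, it corrects $M_k^H$ from distance $\delta>0$ to a function within distance $\varepsilon$ of $M_k^H$.*

*Then for every $\eta\in(0,1)$ there is a computationally unbounded algorithm that makes $\mathrm{poly}(\kappa,b,t,q,1/\delta,1/\eta)$ queries to $M_k^H$ and $H$, and has the following guarantee. For every $k$ and $H$, with probability at least $1-\eta$, it outputs a key $k'$ and a patch $Z$ of at most $3qt^2/\delta$ entries such that*
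$$\mathrm{dist}\big(M_{k'}^{H[Z]},M_k^H\big)\le2\varepsilon+\eta .$$

The hypothesis can be evaluated from $H$ alone, without the model. A random table supplies one-way functions that are secure against all algorithms making polynomially many queries. Therefore item 3 of Corollary 3.3 has no fully black-box construction from one-way functions, that is, none that is correct for every oracle and has a black-box security reduction.

## 4 The Compiler

### 4.1 High-Level Overview

We use two zero-knowledge transformations.

- $\mathsf{Spread}$ makes a program recoverable at every input from a corrupted oracle. It roughly halves the input length, but it increases the running time polynomially.
- $\mathsf{Shrink}$ makes a program recoverable from an uncorrupted oracle. It slightly increases the input length, but the new running time does not depend on the old one.

Starting from $B_0=f$, we build the tower
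$$B_0\xrightarrow{\ \mathsf{Shrink}\ }A_1\xrightarrow{\ \mathsf{Spread}\ }B_1\xrightarrow{\ \mathsf{Shrink}\ }A_2\xrightarrow{\ \mathsf{Spread}\ }\cdots\xrightarrow{\ \mathsf{Spread}\ }B_\lambda$$
and store $B_j$ on a $\gamma2^{-j}$ fraction of the domain. A lightly corrupted copy of $B_j$ gives $A_j$ everywhere, and $A_j$ gives $B_{j-1}$ everywhere.

### 4.2 Tools

**Programs.** Fix a universal one-tape Turing machine with polynomial overhead. A *program with parameters $(n,\ell,T)$* is a string $P\in\{0,1\}^\ell$ such that, for every $x\in\{0,1\}^n$, the machine on input $(P,x)$ outputs a bit $P(x)$ within $T$ steps. Programs may be padded. We always have $n,\ell\le T\le2^{\lambda/10}$.

The computation tableau gives a fan-in-two circuit $U=U_{n,\ell,T}$ with $O(T^2)$ gates such that $U(P,x)=P(x)$. The tableau is a regular grid, so the type and wires of its $i$-th gate can be computed from $(n,\ell,T,i)$ in time $\mathrm{poly}(\log T)$.

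**Pseudorandomness.** One-way functions give pseudorandom functions $\mathsf{PRF}_k$ with $\lambda$-bit keys and any polynomial input and output lengths [HILL99, GGM86]. Their running time is a fixed polynomial in $\lambda$ and these lengths. They also give pseudorandom permutations $\pi_k$ of $\{0,1\}^\lambda$, which are bijections for every key [LR88].

**Garbling.** We use Yao's garbled circuits with select bits; see [BHR12] for a proof of security.

**Fact 4.1.** *If one-way functions exist, there is an efficient randomized algorithm that maps a fan-in-two circuit $V$ to a garbled circuit $\hat V$ and two labels for each input wire. Write $L_z$ for the labels selected by an input $z$.*

1. *For all coins and all $z$, the bit $V(z)$ is efficiently computable from $V$ and $(\hat V,L_z)$.*
2. *There is an efficient algorithm $\mathsf{Sim}$ such that, for every polynomial-size sequence of pairs $(V,z)$, the string $(\hat V,L_z)$ is computationally indistinguishable from $\mathsf{Sim}(1^\lambda,V,V(z))$.*
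3. *The coins consist of $\mathrm{poly}(\lambda)$ bits per wire. The string $\hat V$ consists of one block per gate, all of the same length. Each block is computable in time $\mathrm{poly}(\lambda)$ from the description of the gate and the coins of its three wires. The labels of a wire are computable in time $\mathrm{poly}(\lambda)$ from its coins.*

**A code.** We need an efficient binary code $\mathsf{Enc}$ that maps $m$ bits to $O(m^2)$ bits and whose length is a power of two. The message $y$ must be efficiently recoverable from any word within relative distance $1/16$ of $\mathsf{Enc}(y)$ *or of its complement*.

Take a Reed–Solomon code of rate $1/2$ and length $2^a$ over $\mathrm{GF}(2^a)$, for the least sufficient $a\ge2$, and concatenate it with the Hadamard code. Decode each inner block to the nearest affine function and discard the constant term. This succeeds on every block with error rate below $1/4$. At most a quarter of the blocks have error rate $1/4$ or more, and the outer code corrects that many errors.

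Below, $c$ is a sufficiently large constant that depends only on these tools.

### 4.3 Making a Program Decodable

**Lemma 4.2.** *There is an efficient zero-knowledge transformation $\mathsf{Spread}$ that maps a program $P$ with parameters $(n,\ell,T)$ to a program $B$ with parameters*
$$\big(\lceil n/2\rceil+5\lambda+2,\ \ \ell+c\lambda,\ \ (\lambda T)^c\big).$$
*There is also a randomized decoder $\mathsf{Dec}$, which is given only the parameters and runs in time $(\lambda T)^c$, such that for every outcome $B$, every function $B'$ and every $x$,*
$$\Pr[\mathsf{Dec}^{B'}(x)\ne P(x)]\le128\cdot\mathrm{dist}(B',B).$$

*Proof.* A *share* is a string of $\lceil n/2\rceil$ bits. For shares $u_1,\dots,u_4$, let $\mathrm{join}(u_1,\dots,u_4)$ be the first $n$ bits of $(u_1\oplus u_2)\,\|\,(u_3\oplus u_4)$. Let $V$ be the circuit
$$V(P,u_1,\dots,u_4)=U\big(P,\mathrm{join}(u_1,\dots,u_4)\big).$$
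The program $P$ is an input of $V$, so $V$ depends only on the parameters.

**The program $B$.** Sample independent keys $k_1,k_2,k_3$. For a *role* $i\in\{1,2,3,4\}$, a share $u$ and a nonce $\nu\in\{0,1\}^\lambda$, define
$$\mathsf{Tag}(i,u,\nu)=\pi_{\mathsf{PRF}_{k_1}(i,u)}(\nu).$$
An input of $B$ consists of a *row*
$$\rho=\big(i,u,\nu,(t_j)_{j\ne i}\big),\qquad t_j\in\{0,1\}^\lambda,$$
and a $\lambda$-bit *position*. On this input, $B$ does the following.

1. Set $t_i=\mathsf{Tag}(i,u,\nu)$. Call $\sigma=(t_1,t_2,t_3,t_4)$ the *session* of the row.
2. Garble $V$ using the coins $\mathsf{PRF}_{k_2}(\sigma)$.
3. Form the message $y(\rho)$. It consists of $t_i$, the garbled circuit $\hat V$, the labels of $P$, and the labels of $u$ on the wires of the $i$-th share.
4. Output the bit of $\mathsf{Enc}(y(\rho))$ at the given position, XORed with the one-bit mask $\mathsf{PRF}_{k_3}(\rho)$.

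The codeword has length $T^4\,\mathrm{poly}(\lambda)\le2^\lambda$. A prefix of the position indexes it, and the remaining bits of the position are ignored. The program $B$ consists of fixed code, the parameters in binary, three keys, and $P$. This gives the stated parameters.

**The decoder.** To *read* a row, choose the ignored bits at random, query all positions of the codeword, and decode. The mask at most complements the codeword. So a read returns $y(\rho)$ whenever at most a $1/16$ fraction of its answers are wrong.

On input $x$, pad $x$ to even length. Choose $u_1,u_3$ uniformly, and choose $u_2,u_4$ so that $(u_1\oplus u_2)\|(u_3\oplus u_4)$ is the padded string. Choose independent uniform nonces $\nu_1,\dots,\nu_4$. Then proceed in two rounds.

1. For each $i$, read the row made of $(i,u_i,\nu_i)$ and three fresh random strings. This gives $t_i=\mathsf{Tag}(i,u_i,\nu_i)$.
2. For each $i$, read the row $(i,u_i,\nu_i,(t_j)_{j\ne i})$.

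The four rows of the second round have the same session. Together they give one garbled circuit and the labels of $(P,u_1,\dots,u_4)$, from which the decoder computes $P(x)$.

**Error probability.** Fix the keys and $x$. Consider the eight rows that the decoder would read if it obtained the true tags. Each $u_i$ is uniform, so the first-round row of role $i$ is uniform among the rows of that role.

The same holds in the second round. Condition on all four shares and on $\nu_i$. Each $t_j$ with $j\ne i$ is then the image of the independent uniform string $\nu_j$ under a fixed permutation. These three tags are therefore uniform and independent of $(u_i,\nu_i)$.

Let $\beta_i$ be the fraction of inputs of role $i$ on which $B'$ differs from $B$. Then $\sum_i\beta_i=4\,\mathrm{dist}(B',B)$. By Markov's inequality, a read of a uniform row of role $i$ has error rate above $1/16$ with probability at most $16\beta_i$. If this happens for none of the eight reads, the decoder is correct. Its error probability is thus at most $32\sum_i\beta_i=128\,\mathrm{dist}(B',B)$.

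**Zero knowledge.** Let the distinguisher make $Q$ queries. We change its oracle in three steps.

*Hybrid 1.* Replace $\mathsf{Tag}$, $\mathsf{PRF}_{k_2}$ and $\mathsf{PRF}_{k_3}$ by independent random functions, sampled lazily. For $\mathsf{Tag}$, first replace $\mathsf{PRF}_{k_1}$ by a random function. Then replace each of the at most $Q$ independently keyed permutations by a random permutation, and then by a random function. The keys are independent of $P$ and are used only through these functions, so the change is indistinguishable.

The experiment now keeps a list of the triples $(i,u,\nu)$ seen so far, with their tags. Let $\mathsf{Bad}$ be the event that a newly sampled tag equals an earlier tag, or equals one of the fields $t_j$ of a query asked so far, including the current query. Then $\Pr[\mathsf{Bad}]\le4Q^22^{-\lambda}$.

*Hybrid 2.* A session $\sigma=(t_1,\dots,t_4)$ is *opened* by the first query that belongs to it. At that moment, after entering the query's own triple in the list, define shares $u_1^\sigma,\dots,u_4^\sigma$ as follows. If the list has a triple with role $j$ and tag $t_j$, let $u_j^\sigma$ be the share in the first such triple. Otherwise let $u_j^\sigma$ be all zeros.

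Garble $V$ with fresh coins, and store only $\hat V$ and the labels of $(P,u_1^\sigma,\dots,u_4^\sigma)$. Answer every query of role $j$ in this session using the stored labels of $u_j^\sigma$.

We claim that Hybrids 1 and 2 give the same answers unless $\mathsf{Bad}$ occurs. Consider a query of role $j$ in session $\sigma$. Its triple has tag $t_j$. When $\sigma$ was opened, the string $t_j$ had already appeared, either as the tag of the opening query or as one of its fields. If the triple entered the list after that moment, then $\mathsf{Bad}$ occurred. So it was in the list already. Tags in the list are distinct unless $\mathsf{Bad}$ occurs, so its share is $u_j^\sigma$. This proves the claim.

*Hybrid 3.* When $\sigma$ is opened, let $x^\sigma=\mathrm{join}(u_1^\sigma,\dots,u_4^\sigma)$, and store $\mathsf{Sim}(1^\lambda,V,P(x^\sigma))$ in place of the real garbling.

Make this replacement one session at a time, in order of opening. The input to a garbling is determined before its coins are sampled. After fixing the history up to that moment, a distinguisher for one replacement therefore contradicts Fact 4.1(2). Hence Hybrids 2 and 3 are indistinguishable.

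Hybrid 3 uses $P$ only through one oracle query per opened session. It is the required simulator. ∎

We will also use the following property of this simulator. Its first answer in any row is a uniform bit independent of the past, because the mask of that row is fresh.

### 4.4 Making a Program Fast

**Lemma 4.3.** *There is an efficient zero-knowledge transformation $\mathsf{Shrink}$ that maps a program $P$ with parameters $(n,\ell,T)$ to a program $A$ with parameters*
$$\big(n+\lambda,\ \ \ell+c\lambda,\ \ (\lambda+n+\ell)^c\big).$$
*For every outcome $A$ and every $x$, the bit $P(x)$ can be computed deterministically in time $(\lambda T)^c$ from the parameters and oracle access to $A$.*

*Proof.* Sample a key $k$. For $x\in\{0,1\}^n$, garble $U$ using $\mathsf{PRF}_k(x,\omega)$ as the coins of each wire $\omega$, and let $E_x=(\hat U,L_{(P,x)})$. This string has length $T^2\,\mathrm{poly}(\lambda)\le2^\lambda$. For $i\in\{0,1\}^\lambda$, let $A(x,i)$ be the $i$-th bit of $E_x$, or $0$ if $i$ is out of range. To compute $P(x)$, read $E_x$ and evaluate it.

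The $i$-th bit lies in the block of one gate or in the label of one input wire. The program $A$ locates that gate or wire by arithmetic on $\lambda$-bit numbers. It then computes the coins of at most three wires, reads at most one bit of $(P,x)$, and applies Fact 4.1(3). This takes time $\mathrm{poly}(\lambda,n,\ell)$ regardless of $T$. The program consists of fixed code, the parameters in binary, $k$ and $P$.

For zero knowledge, replace $\mathsf{PRF}_k$ by a random function. The strings $E_x$ become independent garblings. When the first query with a given $x$ arrives, replace $E_x$ by $\mathsf{Sim}(1^\lambda,U,P(x))$ and store it. A hybrid argument over the queried values of $x$, using Fact 4.1(2), completes the proof. ∎

### 4.5 The Construction

We now prove Theorem 3.1.

**The compiler.** Let $B_0$ be a program that evaluates the circuit $f$, with polynomially bounded parameters $(d,\ell_0,T_0)$ that depend only on $d$ and $s$. For $j=1,\dots,\lambda$, using fresh coins each time, set
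$$A_j\leftarrow\mathsf{Shrink}(B_{j-1}),\qquad B_j\leftarrow\mathsf{Spread}(A_j).$$

Let $n_j$ be the input length of $B_j$, so $n_0=d$. If $n_{j-1}\le d$, then since $d\ge16\lambda$,
$$n_j\le\lceil(d+\lambda)/2\rceil+5\lambda+2\le d-2\lambda .$$
By induction, this bound holds for all $j\ge1$.

Every program in the tower has length at most $\ell^*=\ell_0+2c\lambda^2$. So every $A_j$ has time bound at most $T^*=(\lambda+d+\ell^*)^c$, and every $B_j$ with $j\ge1$ has time bound at most $(\lambda T^*)^c$. These are polynomials that do not depend on $j$. In particular they are below $2^{\lambda/10}$, as the lemmas require. All parameters in the tower are determined by $\lambda$, $d$ and $s$.

Let $R_j\subseteq\{0,1\}^d$ be the set of strings with prefix $0^{g+j-1}1$. These sets are disjoint, $R_j$ has weight $\gamma2^{-j}$, and its prefix has length at most $2\lambda$. The compiler outputs a circuit for
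$$
M(x)=\begin{cases}B_j(\text{the last $n_j$ bits of }x)&\text{if }x\in R_j\text{ for some }1\le j\le\lambda,\\ f(x)&\text{otherwise.}\end{cases}
$$
This circuit has polynomial size. The regions have total weight less than $\gamma$, which proves similarity.

**Lemma 4.4.** *Let $1\le j\le\lambda$, and suppose that $F$ differs from $M$ on at most a $1/512$ fraction of $R_j$. Then $B_{j-1}$ can be computed at any input, in polynomial time and with error probability at most $1/3$, from oracle access to $F$.*

*Proof.* Choose $v\in\{0,1\}^{d-g-j-n_j}$ uniformly, and define $F_v(z)=F(0^{g+j-1}1\,\|\,v\,\|\,z)$. The expectation of $\mathrm{dist}(F_v,B_j)$ is at most $1/512$. By Lemma 4.2, running $\mathsf{Dec}^{F_v}$ computes $A_j$ at any given input with error probability at most $1/4$. The majority of $O(\lambda)$ independent runs, each with a fresh $v$, errs with probability at most $2^{-\lambda}$. Use this procedure to answer the polynomially many queries of the algorithm in Lemma 4.3, and take a union bound. ∎

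**Self-correction.** Let $J$ be the largest $j\le\lambda$ with $\gamma2^{-j}\ge512\,\delta$. Since $\delta\le\gamma/1024$, we have $J\ge1$. Define
$$
\bar M(x)=\begin{cases}M(x)&\text{if }x\in R_1\cup\dots\cup R_{J-1},\\ f(x)&\text{otherwise.}\end{cases}
$$
If $\mathrm{dist}(F,M)\le\delta$, then the hypothesis of Lemma 4.4 holds for every $j\le J$. On input $x\in R_j$ with $j<J$, the corrector computes $B_j$ on the last $n_j$ bits of $x$ by querying $R_{j+1}$. On any other input, it computes $B_0(x)=f(x)$ by querying $R_1$. So it corrects $M$ to $\bar M$.

The functions $M$ and $\bar M$ differ only on $R_J\cup\dots\cup R_\lambda$. If $J=\lambda$, this set has weight at most $2^{-\lambda}$. Otherwise $\gamma2^{-J-1}<512\delta$, and the weight is less than $2\gamma2^{-J}<2048\delta$. When $\delta=\gamma/1024$, we have $J=1$ and $\bar M=f$.

**Zero knowledge.** Rename the programs $B_0,A_1,B_1,\dots,B_\lambda$ as $P_0,\dots,P_{2\lambda}$. Let $S_i$ be the simulator for the step from $P_{i-1}$ to $P_i$. For $0\le e\le2\lambda$, experiment $e$ samples $P_0,\dots,P_e$ as the compiler does, and defines oracles
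$$O_i=P_i\quad(i\le e),\qquad O_i=S_i^{O_{i-1}}\quad(i>e).$$
There is a single instance of each simulator, whose state is shared by all queries that reach it. A query of the distinguisher that lies in $R_j$ is answered by $O_{2j}$ on its last $n_j$ bits. Every other query is answered by $O_0=f$.

Experiment $2\lambda$ is the real oracle $M$. Experiment $0$ uses only oracle access to $f$, and we take it as the simulator $S$. Each query of the distinguisher causes at most one query at each level. So all the experiments run in polynomial time, and $S$ makes at most one query to $f$ per query that it answers.

Suppose a distinguisher separates the two ends with advantage $\alpha$. Then it separates some experiments $e-1$ and $e$ with advantage at least $\alpha/(2\lambda)$. By averaging, fix $P_0,\dots,P_{e-1}$ so as to preserve this advantage. The two experiments now differ only in whether $O_e$ is a fresh transformation of $P_{e-1}$ or is $S_e^{P_{e-1}}$.

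Given access to $O_e$, a polynomial-size circuit can run the rest of the experiment. It has the lower programs hardwired and runs the upper simulators itself. By Lemmas 4.2 and 4.3, $\alpha/(2\lambda)$ is negligible. This completes the proof of Theorem 3.1. ∎

**Remark 4.5 (evasive marks).** The owner of [CGZ26] makes only changes that efficient algorithms cannot locate. Anyone can sample from $R_1$, so with overwhelming probability such an owner changes at most a $1/512$ fraction of it, however small $\gamma$ is. Lemma 4.4 then recovers $f$. Against these owners one may take $\gamma=2^{-\lambda}$.

### 4.6 An Unpredictable Class That Cannot Be Owned

*Proof of Corollary 3.3.* The implication (3)⇒(2) is immediate.

(2)⇒(1) is a standard argument; compare [BFKL93]. Let the class be $1/r$-hard, and let $M_\xi$ be the model sampled with coins $\xi\in\{0,1\}^\kappa$. Put $m=r(\kappa+\lambda)$ and consider the map
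$$(\xi,x_1,\dots,x_m)\mapsto\big(x_1,M_\xi(x_1),\dots,x_m,M_\xi(x_m)\big).$$
Except with probability $2^\kappa(1-1/r)^m\le2^{-\lambda}$, every $\xi'$ consistent with the output satisfies $\mathrm{dist}(M_{\xi'},M_\xi)\le1/r$. An inverter is therefore a learner, so the map is one-way.

For (1)⇒(3), let $f$ be a pseudorandom function from $16\lambda$ bits to one bit, and apply $\mathsf{Ext}$ with $\gamma=1/2$. By Theorem 3.1 and Corollary 3.2(b), only unpredictability remains to be shown.

Suppose a learner reaches error at most $1/2-1/r$ with probability $\alpha$. Consider the test that runs the learner, queries the oracle at $m=\lambda r^2$ fresh uniform points, and accepts if the hypothesis is right on at least a $1/2+1/(2r)$ fraction of them. With oracle $M$, it accepts with probability at least $\alpha-e^{-\lambda/2}$.

Replace $M$ by $S^f$, and then replace $f$ by a random function. The acceptance probability changes negligibly. Let $Q$ be the total number of queries of the test, so that each level receives at most $Q$ queries.

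A test point outside the regions is new to the random function, except with probability $Q2^{-\lambda}$. A test point in $R_j$ has a row that is new to $S_{2j}$, except with the same probability. In either case its answer is a fresh uniform bit. So the test accepts with probability at most $mQ2^{-\lambda}+e^{-\lambda/2}$, and $\alpha$ is negligible. ∎

## 5 Black-Box Self-Correction Implies Learning

Our compiler garbles programs that themselves evaluate pseudorandom functions, so it uses their code. We now prove Theorem 3.4, which shows that some non-black-box step is unavoidable.

Write $\bar M_k^H$ for the canonical function, and $H^\Delta$ for the table $H$ with the entries in $\Delta$ flipped. Put $a=3qt$.

**Lemma 5.1.** *Fix $k,H,x$. If $\Delta$ is an inclusion-minimal set with $\bar M_k^{H^\Delta}(x)\ne\bar M_k^H(x)$, then $|\Delta|\le a$.*

*Proof.* Let $G=H^\Delta$. Run $C$ on $x$ with table $G$, answering its model queries by running $M_k^G$. This procedure reads at most $qt$ entries and outputs $\bar M_k^G(x)$ with probability at least $2/3$. By minimality, flipping any one entry of $\Delta$ in $G$ changes the canonical value. The procedure must therefore read that entry with probability at least $1/3$. Summing over $\Delta$ gives $|\Delta|/3\le qt$. ∎

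Now fix $k$ and $H$. Call an entry *heavy* if $M_k^H(y)$ reads it for more than a $\delta/a$ fraction of the inputs $y$. There are at most $ta/\delta$ heavy entries.

Let $I_x$ be the set of entries that $C$ queries *directly* with probability at least $1/(3a)$, when it runs on $x$ with oracles $M_k^H$ and $H$. Then $|I_x|\le3aq$.

**Lemma 5.2.** *If $H'$ agrees with $H$ on the heavy entries and on $I_x$, then $\bar M_k^{H'}(x)=\bar M_k^H(x)$.*

*Proof.* Suppose not. The entries where $H'$ and $H$ differ then contain a minimal set $\Delta$ as in Lemma 5.1, and $1\le|\Delta|\le a$. No entry of $\Delta$ is heavy, so $\mathrm{dist}(M_k^H,M_k^{H^\Delta})\le\delta$. Thus $M_k^H$ is an allowed corruption of $M_k^{H^\Delta}$.

It follows that $C$ with oracles $(M_k^H,H^\Delta)$ outputs $\bar M_k^{H^\Delta}(x)$ with probability at least $2/3$. With oracles $(M_k^H,H)$, it outputs the opposite bit with probability at least $2/3$. On the same coins, the two runs coincide unless the second directly queries $\Delta$. Since $\Delta$ is disjoint from $I_x$, this has probability less than $1/3$, a contradiction. ∎

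*Proof of Theorem 3.4.* A *candidate* is a pair $(k',Z)$ in which $Z$ has at most $ta/\delta$ entries. The number $K$ of candidates satisfies $\log K\le\kappa+O(bta/\delta)$. Let $m=\lceil(2/\eta)\ln(2K/\eta)\rceil$.

The learner collects $m$ independent *examples* $(x,L,y)$. For each one, it chooses $x$ uniformly and runs $C$ on $x$ with its own two oracles $O(a\log(aqm/\eta))$ times. The list $L$ records all direct queries to $H$ with their answers, and $y$ is the majority output. Call an example *faulty* if $L$ misses an entry of $I_x$ or if $y\ne\bar M_k^H(x)$. With this many repetitions, an example is faulty with probability at most $\eta/(2m)$.

A candidate $(k',Z)$ *explains* $(x,L,y)$ if
$$\bar M_{k'}^{H'[Z]}(x)=y\quad\text{for every table $H'$ consistent with $L$.}$$
The canonical function is the majority output of $C$ on the uncorrupted model, so this condition can be checked by exhaustive search with no queries. The learner outputs any candidate that explains all $m$ examples.

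By Lemma 5.2, the candidate made of $k$ and the heavy entries of $H$ explains every example that is not faulty. So an output exists except with probability $\eta/2$.

A candidate that explains a random example with probability less than $1-\eta/2$ explains all $m$ with probability at most $e^{-\eta m/2}\le\eta/(2K)$. Hence, with probability at least $1-\eta$, the learner outputs a candidate that explains a fresh example with probability at least $1-\eta/2$.

For such a candidate, a fresh example is explained and not faulty with probability at least $1-\eta$. The true table is consistent with $L$, so in that event $\bar M_{k'}^{H[Z]}(x)=y=\bar M_k^H(x)$. The two canonical functions are thus within distance $\eta$. Each is within $\varepsilon$ of its own model, and the theorem follows. ∎

## 6 Discussion and Open Problems

Self-correction is compatible with every efficient task, and with essentially any degree of hardness of learning. So a proof of ownership cannot be based on hardness of learning alone, and must use some further property of the particular function.

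**Naturally trained models.** Our compiled models are artificial, and the theorem does not say that $f$ itself cannot be owned. The correction radius is smaller than $\gamma$, and an owner who can afford distortion $\gamma$ can undo the compilation. Theorem 3.4 rules out this phenomenon for families that read few entries of an unconstrained table. It would be useful to have a comparable criterion for dense networks.

**Exact correction.** We recover $f$ at every input, but we recover $M$ only outside a set of weight $O(\delta)+2^{-\lambda}$. This is the notion relevant to ownership. We do not know whether one-way functions give a hard-to-learn class that is correctable at *every* input from a constant corruption rate. Closing our tower into a cycle would make a key encrypt itself, and our proof would no longer apply.

**Owners with memory.** As in [CGZ26], the marked model here is a fixed function. Each share sent by our decoder hides its input, but the four shares together reveal it. An owner whose service remembers past queries is therefore outside the scope of our attack. Determining which classes such an owner can protect is a natural next question.
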